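# Hidden Concavity in Product Framing and Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer lists products on $m$ pages. Each consumer reads a random number of pages from the top and then chooses by a multinomial logit model. Revenue is not concave in prices, and the known algorithm for choosing both the display and the prices guarantees a fraction $6/\pi^2$ of the optimum, under a condition on the number of pages read. We show that, with a common price sensitivity, revenue is strictly concave in market shares for every display and every distribution of pages read. One sort and one bisection then give an optimal display and its optimal prices to any precision $\epsilon$, in a number of arithmetic operations polynomial in the input size and $\log(1/\epsilon)$.

We also determine how far this concavity extends. With a common price sensitivity, a family of consideration sets yields concave revenue for all consideration probabilities if and only if each connected component is a chain or consists of two disjoint sets and their union. With product-specific sensitivities and a fixed display of $m\ge2$ pages, concavity is guaranteed if and only if the ratio of the largest to the smallest sensitivity is at most $(\sqrt m+1)/(\sqrt m-1)$.

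## 1. Introduction

This paper asks whether limited attention destroys the structure that makes logit pricing easy. When all consumers see the same products, revenue under the multinomial logit (MNL) model is concave in market shares. When they see different products, demand is a mixture of MNL models, and mixtures are known to lose this property (Li, Webster, Mason and Kempf 2019).

The product framing model of Gallego, Li, Truong and Wang (2020), henceforth GLTW, is such a mixture, with one segment for each page. GLTW prove that products should be displayed in decreasing order of quality, and that optimal prices are constant within a page and rise across pages. They also exhibit a two-page instance whose revenue is not concave in prices. To set the prices they use a heuristic, NEST-P. It earns at least $6/\pi^2$ of the optimal revenue when the number of pages read is new better than used in expectation (NBUE).

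We show that this particular mixture retains concavity in market shares, and we identify all the families of consideration sets that do.

### 1.1. Model Overview

We use the pricing model of GLTW. The retailer chooses a *framing*, which assigns products to pages of limited capacity, and a price for each displayed product. A consumer's consideration set consists of the products on the first $X$ pages. The distribution of $X$ is known and does not depend on the retailer's decisions. The consumer chooses from her consideration set by an MNL model whose utilities are linear in price. We later allow non-nested consideration sets and, separately, price sensitivities that differ across products.

### 1.2. Results and Implications for Retailers

The first three results assume a common price sensitivity.

- **Concavity (Theorem 1).** For every framing and every distribution of $X$, demand can be inverted in closed form and revenue is strictly concave in market shares. Revenue therefore has exactly one stationary point in prices.
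- **Optimal framing and pricing (Theorem 2).** Sorting followed by bisection on one scalar solves the joint problem to any precision. This replaces the ratio $6/\pi^2$ by $1-\epsilon$, at a cost logarithmic in $1/\epsilon$, and removes the NBUE assumption.
- **Classification (Theorem 3).** Concavity holds for all consideration probabilities exactly when each component of the family of consideration sets is a chain or a triple $\{A,B,A\cup B\}$ with $A,B$ disjoint. Every other family has an instance with at least two optimal price vectors.
- **A sharp threshold (Theorem 4).** For a fixed framing with $m\ge 2$ pages, concavity survives when price sensitivities differ by a factor of at most $(\sqrt m+1)/(\sqrt m-1)$. For every larger factor, both concavity and uniqueness can fail.

Thus a retailer with one ordered list and a common price sensitivity can trust any solution of the first-order conditions. A retailer with two tabs that share a featured product has no such guarantee.

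## 2. Literature Review

### 2.1. Relation to Product Framing

Most work on displays takes prices as given. Aouad and Segev (2021) give an approximation scheme for ordering products under the MNL model. Feldman and Topaloglu (2018) optimize assortments when consideration sets are nested and exogenous. El Housni and Udwani (2023) place products under arbitrary browsing distributions, which generate the general families in our Section 5.

The ordering of products and the monotonicity of page prices are due to GLTW. We rederive both briefly to keep the paper self-contained. NEST-P is within 0.4% of optimal in their experiments, so our contribution lies in the structure and the worst-case guarantee.

The closest concavity result is that of Gao et al. (2021). Their consumers buy at the first stage that offers a product better than the outside option, whereas those of GLTW compare all the pages they read. The choice probabilities of the two models differ. Gao et al. price a fixed sequence of assortments by a convex program and approximate the joint problem.

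### 2.2. Relation to Assortment Pricing

Hanson and Martin (1996) observe that MNL revenue is not concave in prices. The idea of optimizing over market shares comes from Song and Xue (2007) and Dong, Kouvelis and Tian (2009). Li and Huh (2011) extend it to product-specific sensitivities and to nested logit models, and reduce the optimization to a one-dimensional search. Zhang, Rusmevichientong and Topaloglu (2018) treat generalized extreme value models with a common sensitivity. A bound on the ratio of sensitivities appears as a condition for unimodality under nested logit in Gallego and Wang (2014).

For finite mixtures of MNL models, Li et al. (2019) show that concavity fails even with equal sensitivities. The global algorithms of van de Geer and den Boer (2022) and Pham and Mai (2026) take time exponential in the number of segments, which here is the number of pages. Zhu, He and Tawarmalani (2026) prove NP-hardness for general mixtures when prices lie on a grid. We know of no earlier concavity theorem for the GLTW model, and no earlier classification by consideration sets.

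## 3. Pricing Problem in Market Shares

Write $[k]=\{1,\dots,k\}$. Product $i\in[n]$ has quality $a_i$, price sensitivity $\beta_i>0$ and price $r_i\in\mathbb R$. Its mean utility is $u_i=a_i-\beta_ir_i$ and its weight is $w_i=e^{u_i}$. Unit costs can be absorbed into the qualities, in which case $r_i$ is a markup. A consumer with consideration set $S$ buys $i\in S$ with probability
$$P(i,S)=\frac{w_i}{1+w(S)},\qquad w(S)=\sum_{k\in S}w_k,$$
and $P(i,S)=0$ for $i\notin S$.

Let $\mathcal S$ be a family of nonempty sets covering $[n]$, with probabilities $\lambda_S>0$. The market shares and the expected revenue are
$$q_i=\sum_{S\in\mathcal S}\lambda_SP(i,S),\qquad R=\sum_i r_iq_i .$$
Multiplying all $\lambda_S$ by a constant only rescales $q$ and $R$, so we normalize them only when convenient. The following lemma collects standard convexity arguments in the form we need.

**Lemma 1.** *The map $u\mapsto q$ is a diffeomorphism from $\mathbb R^n$ onto an open convex set $\mathcal Q$. Hence*
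$$R=\sum_i\frac{a_i}{\beta_i}q_i-H(q),\qquad H(q)=\sum_i\frac{q_i\,u_i(q)}{\beta_i},$$
*where $H$ does not depend on $a$. Moreover:*

*(a) An optimal price vector exists.*

*(b) If the Hessian of $H$ is positive definite on $\mathcal Q$, then $R$ has exactly one stationary point in prices.*

*(c) If $H$ is not convex, then for some $a$ there are at least two optimal price vectors.*

In the framing model there are $m$ pages, each holding at most $p$ products. Let $\lambda_x=\mathbf P[X=x]$ and $\Lambda_x=\mathbf P[X\ge x]$. The *joint pricing and framing problem* is to maximize $R$ over framings and prices.

A fixed framing can be put in *reduced form*. We drop products that nobody sees, condition on the consumer seeing some product, and merge pages so that each remaining consideration set corresponds to one page. Then every page is nonempty, every $\lambda_x$ is positive and $\Lambda_1=1$. The reduction neither increases $m$ nor decreases the smallest positive $\lambda_x$. We assume reduced form whenever the framing is fixed, and write $x(i)$ for the page of product $i$.

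## 4. Optimal Algorithm for Joint Pricing and Framing

### 4.1. Inverse Demand

The useful coordinates are the tail shares
$$Q_x=\sum_{i:\,x(i)\ge x}q_i,\qquad Q_{m+1}=0 .$$
For $Q<\Lambda_x$, define
$$\psi_1(Q)=\ln(1-Q),\qquad \psi_x(Q)=\ln\frac{\Lambda_x-Q}{\Lambda_{x-1}-Q}\quad(x\ge2).$$

**Proposition 1.** *For a fixed framing, $\mathcal Q=\{q>0:\ Q_x<\Lambda_x\ \forall x\in[m]\}$, and*
$$u_i(q)=\ln q_i-\sum_{j\le x(i)}\psi_j(Q_j).\tag{1}$$

With one page, (1) is the familiar logit inversion. Each further page adds a term that depends on only one tail share.

### 4.2. Structural Results

For the rest of Section 4, let $\beta_i=\beta$. When (1) is multiplied by $q_i$ and summed over $i$, the coefficient of $\psi_j(Q_j)$ is $Q_j$ itself. The interaction between pages therefore separates into the functions of one variable
$$\varphi_x(Q)=Q\,\psi_x(Q).$$

**Theorem 1.** *Suppose the price sensitivity is common. For every framing and every distribution of $X$,*
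$$\beta R=\sum_iq_i(a_i-\ln q_i)+\sum_{x=1}^m\varphi_x(Q_x).\tag{2}$$
*This function has a negative definite Hessian on $\mathcal Q$. Revenue has exactly one stationary point in prices, which is its global maximizer.*

For a fixed framing, pricing under linear constraints on expected sales, such as inventory limits, is therefore also a concave maximization problem.

To describe the optimum, let $\alpha_x=\sum_{i:\,x(i)=x}e^{a_i}$ be the *attraction* of page $x$. Let $\Delta_x(Q)=-Q\psi_x'(Q)$, that is,
$$\Delta_1(Q)=\frac Q{1-Q},\qquad \Delta_x(Q)=\frac{\lambda_{x-1}\,Q}{(\Lambda_x-Q)(\Lambda_{x-1}-Q)}\quad(x\ge2).$$

**Corollary 1.** *The optimal tail shares satisfy*
$$Q_{x+1}=Q_x-\alpha_x\exp\Big(-1+\sum_{j\le x}\varphi_j'(Q_j)\Big),\qquad x\in[m].\tag{3}$$
*Every product on page $x$ has the optimal price*
$$\theta_x=\frac1\beta\Big(1+\sum_{j\le x}\Delta_j(Q_j)\Big).\tag{4}$$
*In particular $0<\theta_1<\dots<\theta_m$, and the optimal revenue depends on the products only through $\alpha_1,\dots,\alpha_m$.*

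The first page carries the classical markup $1/(\beta(1-Q_1))$. Equation (4) gives the size of each later price step in terms of sales and page views.

### 4.3. SHARE Algorithm

As in GLTW, we allow *location preferences*: the product in the $k$-th of the $mp$ positions has its quality increased by $\omega_k$, where $\omega_1\ge\omega_2\ge\cdots$. The basic model has $\omega=0$. These terms are included in $\alpha_x$.

**Proposition 2** (GLTW). *With a common price sensitivity, it is optimal to fill the positions consecutively in decreasing order of quality.*

Given the total purchase probability $Q_1$, recursion (3) determines all other tail shares. Concavity makes the recursion monotone, so we can search over $Q_1$.

**SHARE Algorithm** (with $N$ bisection steps):

1. Frame the products as in Proposition 2, pass to reduced form, and compute the $\alpha_x$. Start with the interval $[0,1]$.
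2. Repeat $N$ times. Let $t$ be the midpoint of the interval and run (3) from $Q_1=t$. Call $t$ *high* if the run reaches some $Q_x\ge\Lambda_x$ with $x\le m$, where it stops, or if it ends with $Q_{m+1}>0$. Keep the lower half of the interval if $t$ is high, and the upper half otherwise.
3. Run (3) from the left endpoint and return the prices (4).

Let $\lambda_{\min}$ be the smallest positive $\lambda_x$, and let $L=\ln(1+\sum_x\alpha_x)$. We count real arithmetic operations, comparisons, exponentials and logarithms at unit cost.

**Theorem 2.** *Suppose the price sensitivity is common, let $X$ have any distribution, and let $\epsilon\in(0,1)$. For an explicit*
$$N=O\Big(m\log\frac{2m(1+L)}{\lambda_{\min}}+\log\frac1\epsilon\Big),$$
*SHARE uses $O(n\log n+mN)$ operations. It returns an optimal framing, with prices within $\epsilon/\beta$ of that framing's optimal prices. Its revenue is at least $1-3\epsilon$ times the optimum of the joint problem.*

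## 5. Pricing with General Consideration Sets

Consumers who switch tabs, apply filters or re-sort a list need not have nested consideration sets. We now allow any family $\mathcal S$ and keep a common price sensitivity, normalized to $1$.

Join two members of $\mathcal S$ when they intersect, and call the connected components of this graph the *components* of $\mathcal S$. A *chain* is a family totally ordered by inclusion. A *split* is a family $\{A,B,A\cup B\}$ with $A$ and $B$ disjoint.

**Theorem 3.** *With a common price sensitivity, the following are equivalent.*

*(i) For all positive $(\lambda_S)$, revenue is concave in market shares.*

*(ii) For all positive $(\lambda_S)$ and all qualities, the optimal price vector is unique.*

*(iii) Every component of $\mathcal S$ is a chain or a split.*

*Under (iii), revenue has exactly one stationary point in prices.*

A split describes a store with two departments, whose visitors browse one, the other or both. The guarantee is lost if we add a single product that is seen only by those who browse both.

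Formula (1) is not available here, so we compute the Hessian of $H$ implicitly. For $v\in\mathbb R^n$, write $\bar v_S=\sum_iP(i,S)v_i$. Let $C=\partial q/\partial u$, and set
$$z=C^{-1}q,\qquad f_{iS}=\lambda_SP(i,S)\,(1+\bar z_S-z_i).$$

**Lemma 2.** *The vector $z$ is the unique solution of*
$$\sum_Sf_{iS}=0\qquad\forall i\in[n],\tag{5}$$
*and $1\le z_i\le\max_S(1+w(S))$. The second derivative of $H$ in the direction $Cv$ is*
$$\ddot H=\sum_iq_iv_i^2-2\sum_S\bar v_S\sum_{i\in S}f_{iS}v_i.\tag{6}$$

This formula settles both the remaining positive case and the two obstructions.

**Lemma 3.** *If $\mathcal S$ is a split, the Hessian of $H$ is positive definite on $\mathcal Q$.*

**Lemma 4.** *Suppose $\mathcal S$ contains either (a) two intersecting sets, neither containing the other, or (b) two disjoint sets and a third set that strictly contains their union. Then $H$ is not convex for some positive $(\lambda_S)$.*

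## 6. Pricing with Product-Dependent Price Sensitivities

We return to a fixed framing and let $\kappa=\max_i\beta_i/\min_i\beta_i$. Proposition 1 still applies, but revenue no longer separates as in (2). With one page, concavity holds for every $\kappa$ (Li and Huh 2011). With more pages there is a finite threshold.

**Theorem 4.** *Let $m\ge2$ and $\kappa_m=(\sqrt m+1)/(\sqrt m-1)$.*

*(a) If $\kappa\le\kappa_m$, then for every fixed framing with at most $m$ pages and every distribution of $X$, revenue is strictly concave in market shares and has exactly one stationary point in prices.*

*(b) For every $\kappa>\kappa_m$, there is an instance with a fixed framing of $m+1$ products on $m$ pages in which revenue is not concave in market shares and at least two price vectors are optimal.*

The threshold is about $5.83$ for two pages, $3$ for four pages and $2$ for nine pages. It tends to $1$, so no fixed amount of heterogeneity is safe for lists of every length.

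## 7. Conclusion and Future Work

With a common price sensitivity, the pricing problem of GLTW is a concave program in market shares, and their joint problem reduces to sorting and bisection. Theorems 3 and 4 give the exact limits of this concavity in two directions. They are not hardness results, and the complexity of pricing just beyond these limits remains open here. We also leave open how to choose the framing when price sensitivities differ.

## Appendix A: Collection of Proofs

### A.1. Proofs in Section 3

**Proof of Lemma 1.** Let $G(u)=\sum_S\lambda_S\ln(1+\sum_{i\in S}e^{u_i})$, so that $q=\nabla G(u)$ and $C=\nabla^2G(u)$. Regard $v\in\mathbb R^n$ as a random variable that equals $v_i$ when product $i$ is bought and $0$ when nothing is bought. Then $v^\top Cv=\sum_S\lambda_S\operatorname{Var}_S(v)$, which is positive for $v\ne0$.

The gradient of a differentiable, strictly convex function on $\mathbb R^n$ is a bijection onto the interior of the domain of its conjugate (Rockafellar 1970, Theorem 26.5). That set is open and convex. The inverse is smooth because $C$ is nonsingular. The formula for $R$ follows from $r_i=(a_i-u_i)/\beta_i$.

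(a) Let $R_S=\sum_ir_iP(i,S)$. Since $P(i,S)\le w_i$, we have $R_S\le\bar R:=\sum_ie^{a_i-1}/\beta_i$. Differentiating gives
$$\frac{\partial R}{\partial r_i}=\sum_S\lambda_SP(i,S)\,[1-\beta_i(r_i-R_S)].$$
If $r_i$ is a lowest price and $r_i\le0$, then $R_S\ge r_i$ and the derivative is positive. So raising the lowest prices together until none is negative strictly increases $R$. If $r_i>\bar R+1/\beta_i$, the derivative is negative. Hence the maximum is attained, and all maximizers lie in the box $\prod_i[0,\bar R+1/\beta_i]$.

(b) Stationary points in prices correspond to stationary points in shares. A strictly concave function on $\mathcal Q$ has at most one, and (a) supplies one.

(c) Put $c_i=a_i/\beta_i$ and $V(c)=\max_{q\in\mathcal Q}\{c\cdot q-H(q)\}$. Suppose the maximizer $q(c)$ is unique for every $c$. By the box in (a), $V$ is locally a maximum over a fixed compact subset of $\mathcal Q$. Such a maximum is differentiable wherever the maximizer is unique (Danskin 1967), so $\nabla V(c)=q(c)$.

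Fix $q^\circ\in\mathcal Q$ and a closed ball in $\mathcal Q$ of radius $\rho>0$ around it. Since $H$ is bounded on this ball, $V(c)-c\cdot q^\circ\ge\rho\|c\|-\text{const}$. The left side therefore has a minimizer $c^\circ$, at which $q(c^\circ)=q^\circ$. This says that $H(q)\ge H(q^\circ)+c^\circ\cdot(q-q^\circ)$ on $\mathcal Q$. As $q^\circ$ was arbitrary, $H$ is convex. □

### A.2. Proofs in Section 4

**Proof of Proposition 1.** Let $W_x=1+\sum_{i:\,x(i)\le x}w_i$, with $W_0=1$, and let $T_x=\sum_{l\ge x}\lambda_l/W_l$. Then $q_i=w_iT_{x(i)}$. A consumer who reads $l\ge x$ pages buys from page $x$ or later with probability $1-W_{x-1}/W_l$. Hence
$$\Lambda_x-Q_x=W_{x-1}T_x>0 .$$
For $x\ge2$, adding $\lambda_{x-1}$ gives $\Lambda_{x-1}-Q_x=W_{x-1}T_{x-1}$. Thus $\ln T_1=\psi_1(Q_1)$ and $\ln(T_x/T_{x-1})=\psi_x(Q_x)$, which proves (1).

Conversely, take $q>0$ with $Q_x<\Lambda_x$ for all $x$. Define $T_x=\exp\sum_{j\le x}\psi_j(Q_j)$ and $w_i=q_i/T_{x(i)}$, and define $W_x$ from these weights. We claim that $W_{x-1}T_x=\Lambda_x-Q_x$. This holds for $x=1$. If it holds for $x$, adding the shares on page $x$ gives
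$$W_xT_x=\Lambda_x-Q_{x+1},$$
and multiplying by $T_{x+1}/T_x$ gives the claim for $x+1$.

Subtracting the two identities yields $W_x(T_x-T_{x+1})=\lambda_x$ for $x<m$, and we also have $W_mT_m=\lambda_m$. So $T_x=\sum_{l\ge x}\lambda_l/W_l$, and the weights $w$ generate the shares $q$. □

**Proof of Theorem 1.** Substituting (1) into $\beta R=\sum_iq_i(a_i-u_i)$ gives (2). For $y>Q$,
$$\frac{\partial^2}{\partial Q^2}\big[Q\ln(y-Q)\big]=-\frac2{y-Q}-\frac Q{(y-Q)^2}.$$
The right side tends to $0$ as $y\to\infty$, and its derivative in $y$ is $2y/(y-Q)^3$. With the convention $\Lambda_0=\infty$, it follows that
$$\varphi_x''(Q)=-\int_{\Lambda_x}^{\Lambda_{x-1}}\frac{2y}{(y-Q)^3}\,dy<0\qquad\text{for all }Q<\Lambda_x,\tag{7}$$
including negative $Q$. Each $Q_x$ is linear in $q$, so the second sum in (2) is concave. The first sum has Hessian $-\operatorname{diag}(1/q_i)$. Lemma 1(a) and (b) complete the proof. □

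**Proof of Corollary 1.** The first-order conditions for (2) are
$$\ln q_i=a_i-1+\sum_{j\le x(i)}\varphi_j'(Q_j).$$
Exponentiating and summing over page $x$ gives (3). By (1),
$$\beta r_i=a_i-u_i=1+\sum_{j\le x(i)}\big(\psi_j(Q_j)-\varphi_j'(Q_j)\big),$$
which is (4). Each $\Delta_j(Q_j)$ is positive. Finally, when prices are constant within pages, revenue depends on the products only through the $\alpha_x$. □

**Proof of Proposition 2.** Discard the pages that nobody reaches. Take any nonempty framing with its optimal prices. Give product $i$ in position $k$ the attraction $e^{a_i+\omega_k}$. Let $B_x$ be the total attraction of the first $x$ pages, and let $B_x^*$ be the same quantity for the sorted framing. The rearrangement inequality gives $B_x\le B^*_x$ for every $x$.

Lay the displayed products along $[0,B_m]$ in page order, as intervals whose lengths are their attractions. Let $\theta(y)$ be the price at point $y$, extended by its last value to $[0,B_m^*]$. By Corollary 1, $\theta$ is positive and nondecreasing. Define
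$$\rho(y)=\frac{\int_0^y\theta(s)e^{-\beta\theta(s)}ds}{1+\int_0^ye^{-\beta\theta(s)}ds}.$$
The derivative of $\rho$ has the sign of $\theta(y)-\rho(y)\ge0$. So the revenue of the framing satisfies
$$\sum_x\lambda_x\rho(B_x)\le\sum_x\lambda_x\rho(B_x^*).$$

The right side is the revenue of an artificial instance. Its page $x$ has one product for each piece of $(B^*_{x-1},B^*_x]$ on which $\theta$ is constant, with attraction equal to the length of the piece. This instance has the same page attractions as the sorted framing. By Corollary 1 it has the same optimal revenue. □

**Proof of Theorem 2.** The framing is optimal by Proposition 2. Let $Q_x^*$ and $\theta_x^*$ be its optimal tail shares and prices. Let $Q_x(t)$ be the values produced by (3) from $Q_1=t$.

*Step 1: $t$ is high if and only if $t>Q_1^*$.* By (7), each $\varphi_j'$ is decreasing. If $t>Q_1^*$, induction in (3) gives $Q_x(t)>Q_x^*$ as long as the run continues. So the run stops or ends with $Q_{m+1}(t)>0$. If $t\le Q_1^*$, the same induction gives $Q_x(t)\le Q_x^*<\Lambda_x$ for $x\le m$ and $Q_{m+1}(t)\le0$. The final left endpoint $t$ therefore satisfies $0\le Q_1^*-t\le2^{-N}$.

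*Step 2: the optimum is not close to the boundary.* Let $\sigma=\lambda_{\min}^3/(4(1+L))$. We show that $\Lambda_j-Q_j^*\ge\sigma$ for all $j$.

The function $g(u)=\ln(1+\sum_{i\in S}e^{u_i})$ is convex and nonnegative, so
$$\beta R_S=\nabla g(u)\cdot(a-u)\le g(a)\le L .$$
By (4), the optimal revenue satisfies $\beta R=Q_1^*+\sum_jQ_j^*\Delta_j(Q_j^*)$. Hence
$$L\ge Q_j^*\Delta_j(Q_j^*)\ge\frac{\lambda_{\min}(Q_j^*)^2}{\Lambda_j-Q_j^*}.$$
If $Q_j^*\ge\Lambda_j/2$, this gives the claim because $\Lambda_j\ge\lambda_{\min}$. Otherwise $\Lambda_j-Q_j^*\ge\lambda_{\min}/2\ge\sigma$.

*Step 3: error propagation.* Let $K=2/\sigma^2$. For $Q\le Q_j^*$, equation (7) gives
$$|\varphi_j''(Q)|\le\int_{\Lambda_j}^\infty\frac{2y\,dy}{(y-Q_j^*)^3}=\frac1{\Lambda_j-Q_j^*}+\frac{\Lambda_j}{(\Lambda_j-Q_j^*)^2}\le K .$$
Also
$$\Delta_j'(Q)=\frac{\Lambda_j}{(\Lambda_j-Q)^2}-\frac{\Lambda_{j-1}}{(\Lambda_{j-1}-Q)^2},$$
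with the second term absent for $j=1$. So $|\Delta_j'(Q)|\le K$ on the same range.

Let $\delta_x=Q_x^*-Q_x(t)\ge0$. By (3),
$$\delta_{x+1}=\delta_x+(Q_x^*-Q_{x+1}^*)\Big[\exp\Big(\sum_{j\le x}\big(\varphi_j'(Q_j(t))-\varphi_j'(Q_j^*)\big)\Big)-1\Big].$$
Thus $\delta_x$ is nondecreasing in $x$. Whenever $mK\delta_x\le1$,
$$\delta_{x+1}\le\delta_x+e^{mK\delta_x}-1\le(1+2mK)\delta_x .$$

Take $N=\lceil m\log_2(1+2mK)+\log_2(1/\epsilon)\rceil$. Induction gives $\delta_x\le\epsilon(1+2mK)^{x-1-m}$, and so $mK\delta_x\le\epsilon$, for all $x\le m$. By (4), $\beta|\theta_x-\theta_x^*|\le mK\delta_m\le\epsilon$.

*Step 4: revenue and running time.* Each weight is within a factor $e^{\pm\epsilon}$ of its optimal value, so each purchase probability is at least $e^{-2\epsilon}$ times its optimal value. Since $\beta\theta_x^*\ge1$, we also have $\theta_x\ge(1-\epsilon)\theta_x^*$. The revenue ratio is at least $(1-\epsilon)e^{-2\epsilon}\ge1-3\epsilon$. Each run of (3) takes $O(m)$ operations when the sum in the exponent is updated incrementally. □

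### A.3. Proofs in Section 5

**Proof of Lemma 2.** We have $(Cz)_i=\sum_S\lambda_SP(i,S)(z_i-\bar z_S)$, so $Cz=q$ is equivalent to (5). Equation (5) says that $z_i-1$ is a weighted average of the $\bar z_S$ with $i\in S$. Hence $z=\mathbf 1+Jz$ for a nonnegative matrix $J$ whose row sums are at most $1-1/\max_S(1+w(S))$. The bounds follow from $z=\sum_{k\ge0}J^k\mathbf 1$.

Now move $q$ along a straight line with velocity $Cv$, so that $\dot u=v$ at the starting point. Differentiating $H=q\cdot u$ twice gives $\ddot H=2v^\top Cv+q\cdot\ddot u$. Differentiating $\nabla G(u)=q$ twice gives $C\ddot u=-\nabla^3G[v,v,\cdot]$. Since $q=Cz$,
$$\ddot H=2v^\top Cv-\nabla^3G[v,v,z].$$
The first term equals $2\sum_iq_iv_i^2-2\sum_S\lambda_S\bar v_S^2$. The third derivative of a log-sum-exp function is a third central moment, so
$$\begin{aligned}
\nabla^3G[v,v,z]&=\sum_S\lambda_S\mathbf E_S\big[(v-\bar v_S)^2(z-\bar z_S)\big]\\
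&=\sum_S\sum_{i\in S}(v_i^2-2\bar v_Sv_i)\big(\lambda_SP(i,S)-f_{iS}\big)\\
&=\sum_iq_iv_i^2-2\sum_S\lambda_S\bar v_S^2+2\sum_S\bar v_S\sum_{i\in S}f_{iS}v_i .
\end{aligned}$$
The second line uses $\mathbf E_S[z-\bar z_S]=0$ and the fact that $v=0$ when nothing is bought. The third uses (5). Subtracting gives (6). □

**Proof of Lemma 3.** First let $A=\{1\}$ and $B=\{2\}$. Scale the probabilities so that $\{1\},\{2\},\{1,2\}$ have weights $\lambda_1,\lambda_2,1$. Put $W=1+w_1+w_2$ and
$$\pi_i=\frac{w_i}W,\quad \mu_i=\frac{w_i}{1+w_i},\quad \bar z=\pi_1z_1+\pi_2z_2,\quad g_i=1+\bar z-z_i,\quad \tau_i=\frac{z_i}{1+w_i}-1 .$$
Then $q_i=\pi_i+\lambda_i\mu_i$, and (5) reads
$$\pi_ig_i=\lambda_i\mu_i\tau_i.\tag{8}$$
In particular, $g_i$ and $\tau_i$ have the same sign. Using $\mu_1-\pi_1=\mu_1\pi_2$ and its symmetric version, (6) becomes
$$\ddot H=\pi_1M_1v_1^2+\pi_2M_2v_2^2-2\pi_1\pi_2(g_1+g_2)v_1v_2,$$
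where
$$M_1=q_1/\pi_1+2\mu_1\pi_2g_1,\qquad M_2=q_2/\pi_2+2\mu_2\pi_1g_2 .$$
It suffices to show that $M_1,M_2>0$ and $\pi_1\pi_2(g_1+g_2)^2<M_1M_2$.

We need two relations. Lemma 2 gives $z_i\le W$, so $\bar z\le W-1$ and
$$\pi_1g_1+\pi_2g_2=(W-1-\bar z)/W\ge0.\tag{9}$$
Substituting $z_2=1+\bar z-g_2$ into $W\bar z=w_1z_1+w_2z_2$ gives $(1+w_1)\bar z=w_1z_1+w_2(1-g_2)$. Equivalently,
$$\pi_1g_1=\mu_1\pi_2(1-g_2)-\pi_1\tau_1.\tag{10}$$
The same identity holds with the indices exchanged. By symmetry there are two cases.

*Case 1: $g_1,g_2\ge0$.* By (8) and (10), $\pi_1g_1\le\mu_1\pi_2$ and $\pi_2g_2\le\mu_2\pi_1$. Therefore
$$\begin{aligned}\pi_1\pi_2(g_1+g_2)^2&=\pi_2g_1(\pi_1g_1)+\pi_1g_2(\pi_2g_2)+2(\pi_1g_1)(\pi_2g_2)\\&\le\mu_1\pi_2g_1+\mu_2\pi_1g_2+2\pi_1\pi_2 .\end{aligned}$$
This is less than $M_1M_2$, because $M_1\ge1+2\mu_1\pi_2g_1$, $M_2\ge1+2\mu_2\pi_1g_2$ and $2\pi_1\pi_2<1$.

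*Case 2: $g_2=-\gamma<0$.* By (9), $g_1>0$, so $z_1<z_2$. By (8), $\tau_1>0>\tau_2$. Hence
$$1+w_1<z_1<z_2<1+w_2 .$$
Thus $\pi_1<\pi_2$, and (9) gives $g_1>\gamma$. Since $z_2>0$, we have $|\tau_2|<1$, and (8) gives $q_2/\pi_2=1+\gamma/|\tau_2|>1+\gamma$. It follows that
$$M_2>1+\gamma(1-2\pi_1)\ge1+\gamma(\pi_2-\pi_1)>0 .$$
By (10),
$$\pi_1(g_1-\gamma)\le\mu_1\pi_2(1+\gamma)-\pi_1\gamma\le\mu_1\big[\pi_2+\gamma(\pi_2-\pi_1)\big]<\mu_1M_2 .$$
Consequently
$$\pi_1\pi_2(g_1-\gamma)^2\le\pi_2g_1\cdot\pi_1(g_1-\gamma)<\mu_1\pi_2g_1M_2<M_1M_2 .$$

Now let $A$ and $B$ be arbitrary disjoint sets. Their total shares $q_A,q_B$ are the shares of a two-product model with weights $w(A),w(B)$. Also $q_i/q_A=w_i/w(A)$ for $i\in A$, and likewise for $B$. If $H_2$ denotes the two-product function, then
$$H(q)=H_2(q_A,q_B)+\sum_{i\in A}q_i\ln\frac{q_i}{q_A}+\sum_{i\in B}q_i\ln\frac{q_i}{q_B}.$$
Take a direction $d\ne0$ with block sums $d_A,d_B$. The sum over $A$ has second derivative $\sum_{i\in A}d_i^2/q_i-d_A^2/q_A$, which is nonnegative by Cauchy–Schwarz. The same holds for $B$. If $(d_A,d_B)\neq0$, the term $H_2$ has a positive second derivative. Otherwise one of the two sums does. □

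**Proof of Lemma 4.** We first give two examples with three products. In both we take $v=(1,0,-2)$. The listed values of $f_{iS}$ verify (5), and hence the stated $z$. Unlisted values are zero.

*Example (a).* Let $A=\{1,2\}$ and $B=\{1,3\}$, with
$$(\lambda_A,\lambda_B)=(25,2),\qquad w=(1,38,2),\qquad z=(24,32,14).$$
Then $\bar z_A=31$, $\bar z_B=13$, $f_{1A}=5$ and $f_{1B}=-5$. Also $q_1=9/8$, $q_3=1$, $\bar v_A=1/40$ and $\bar v_B=-3/4$. By (6),
$$\ddot H=\tfrac98+4-10\big(\tfrac1{40}+\tfrac34\big)=-\tfrac{21}8<0 .$$

*Example (b).* Let $A=\{1\}$, $B=\{2\}$ and $D=\{1,2,3\}$, with
$$(\lambda_A,\lambda_B,\lambda_D)=(3200,\,84050,\,500),\qquad w=(199,40,260),\qquad z=(100,42,92).$$
Then $\bar z_A=199/2$, $\bar z_B=1680/41$ and $\bar z_D=91$. This gives $f_{1A}=-f_{1D}=1592$ and $f_{2D}=-f_{2B}=2000$. Also $q_1=3383$, $q_3=260$, $\bar v_A=0.995$ and $\bar v_D=-0.642$. By (6),
$$\ddot H=3383+1040-3184\,(0.995+0.642)=-789.208<0 .$$

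Now suppose $\mathcal S$ contains sets as in (a) or (b). Choose three products, labeled $1,2,3$, on which these sets have the traces in the corresponding example. Give the chosen products and sets their values from the example. Set every other $w_i$ and $\lambda_S$ to $\delta>0$, and every other $v_i$ to $0$.

As $\delta\to0$, the vector $z$ stays bounded by Lemma 2. Every limit point of $(z_1,z_2,z_3)$ therefore solves the example's system (5), whose solution is unique. So (6) converges to the example's negative value, and $H$ is not convex for small $\delta$. □

**Proof of Theorem 3.** Suppose (iii) holds. Different components involve disjoint products, so $H$ is a sum of functions of disjoint groups of variables. Each has a positive definite Hessian, by Theorem 1 for a chain and by Lemma 3 for a split. This gives (i). Lemma 1 gives (ii) and the uniqueness of the stationary point.

Suppose (i) or (ii) holds. By Lemma 4 and Lemma 1(c), $\mathcal S$ contains neither obstruction. Without obstruction (a), any two sets are nested or disjoint. Each component therefore consists of a maximal set $M$ and some of its subsets.

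If a component is not a chain, it contains disjoint sets $A$ and $B$. The absence of obstruction (b) forces $A\cup B=M$. Let $D$ be any member of the component other than $A$ and $B$. It meets one of them, say $A$, so $D\subsetneq A$ or $D\supsetneq A$. In the first case, $D$, $B$ and $M$ form obstruction (b), which is impossible. In the second, $D$ meets $B$ and is not contained in $B$, so it contains $B$ and equals $M$. The component is thus a split. □

### A.4. Proofs in Section 6

**Proof of Theorem 4.** Put $b_i=1/\beta_i$ and $\Psi_x=\sum_{j\le x}\psi_j(Q_j)$. By Proposition 1, $H=\sum_ib_iq_i(\ln q_i-\Psi_{x(i)})$. Take a direction $d$, and write
$$y_i=\frac{d_i}{q_i},\qquad D_j=\sum_{i:\,x(i)\ge j}d_i .$$
The derivatives along $d$ are $\dot\Psi_x=\sum_{j\le x}\psi_j'D_j$, $\ddot\Psi_x=\sum_{j\le x}\psi_j''D_j^2$ and
$$\ddot H=\sum_ib_iq_i\big[y_i^2-2y_i\dot\Psi_{x(i)}-\ddot\Psi_{x(i)}\big].\tag{11}$$

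(a) Let $s=\Lambda_j-Q_j$ and $\tilde s=\Lambda_{j-1}-Q_j>s$, with $\tilde s=\infty$ for $j=1$. Then
$$\psi_j'=-\Big(\frac1s-\frac1{\tilde s}\Big)<0,\qquad -\psi_j''=\frac1{s^2}-\frac1{\tilde s^2}\ge(\psi_j')^2 .$$
By Cauchy–Schwarz, $-\ddot\Psi_x\ge\dot\Psi_x^2/m$. Exchanging the order of summation gives
$$\sum_iq_iy_i\dot\Psi_{x(i)}=\sum_j\psi_j'D_j^2 .$$
Hence, for any constant $c>0$,
$$\ddot H\ge\sum_ib_iq_i\Big[y_i^2-2(1-c\beta_i)\,y_i\dot\Psi_{x(i)}+\frac{\dot\Psi_{x(i)}^2}m\Big]+2c\sum_j|\psi_j'|D_j^2 .$$
Choose $c=2/(\min_i\beta_i+\max_i\beta_i)$. Since $\kappa\le\kappa_m$,
$$|1-c\beta_i|\le\frac{\kappa-1}{\kappa+1}\le\frac1{\sqrt m},$$
so every bracket is nonnegative. If some $D_j\ne0$, the last sum is positive. If all $D_j=0$, then (11) equals $\sum_ib_iq_iy_i^2$, which is positive for $d\neq0$. The Hessian of $H$ is thus positive definite, and Lemma 1(b) applies.

(b) Put one product with sensitivity $1$ on each page $x<m$. On page $m$, put two products, labeled $+$ and $-$, with sensitivities $1$ and $\kappa$. For small $\delta>0$, let $\lambda_x=\delta$ for $x<m$ and $\lambda_m=1-(m-1)\delta$.

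For small $\eta>0$, give each of the first $m-1$ products share $\delta$, and each of the last two share $(\lambda_m-\eta)/2$. Then $Q_x=\Lambda_x-\eta$ for all $x$, so $q\in\mathcal Q$. Choose the direction with $y_i=0$ on the first $m-1$ pages and
$$y_\pm=\pm\sqrt m-\eta/Q_m .$$
Then $D_j=-\eta$ for every $j$. As $\eta\to0$ with $\delta$ fixed, $\psi_j'D_j\to1$ and $-\psi_j''D_j^2\to1$. Thus $\dot\Psi_x\to x$ and $-\ddot\Psi_x\to x$, and (11) tends to
$$\delta\,\frac{m(m-1)}2+\frac{m\lambda_m}{\kappa}\big[(\kappa+1)-\sqrt m\,(\kappa-1)\big].$$
The bracket is negative exactly when $\kappa>\kappa_m$. Choosing first $\delta$ and then $\eta$ small enough gives $\ddot H<0$. So $H$ is not convex, and Lemma 1(c) supplies qualities for which at least two price vectors are optimal. □
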